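# Least Favorable Pairs for Independent Experiments and a Characterization of Belief Measures, Finite Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when two independent experiments, described by 2-monotone measures on finite sets, have a 2-monotone joint description whose Huber-Strassen likelihood ratios are the products of the marginal ones. A joint measure has this property exactly when its lower and upper probabilities both factorize on rectangles. We prove that a 2-monotone measure has such a product with every 2-monotone measure if and only if it is a belief measure. More precisely, $n$-monotonicity gives a product with every 2-monotone measure on $n$ points, and it is forced by a product with one particular measure on $n+20$ points. We deduce that coverage functions are the only polymatroids having a tensor product with every matroid.

**Keywords.** 2-monotone capacities, least favorable pairs, independence, belief measures, tensor products of polymatroids.

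## 1 Introduction

Huber and Strassen [10] proved that two hypotheses described by 2-monotone measures have a least favorable pair, and therefore a likelihood ratio. For finite sets, Bronevich [3] described all such pairs and gave an algorithm for the ratio. The ordinary likelihood ratio is multiplicative over independent experiments. By [10], the product of the ratios still gives minimax tests when the joint hypotheses are the corresponding families of product measures. But these families are in general not cores of 2-monotone measures, so the product rule takes us outside the theory. We ask whether it can be kept inside: is there a 2-monotone joint measure whose own likelihood ratio is the product of the marginal ratios?

Products of capacities have been studied by many authors [5,7,9,11,15]. The best known construction multiplies Möbius transforms and is well behaved for belief measures. Destercke [6] examined whether the standard independent products preserve 2-monotonicity. The failure of a particular construction, however, does not exclude the existence of another one. Existence has been studied in matroid theory, where a *tensor product* is an increasing submodular function that factorizes on rectangles. Las Vergnas [12] showed that the Vámos matroid and the uniform matroid $U_{2,3}$ have no matroid tensor product. The work closest to ours is that of Bérczi et al. [1,2]. They derive Ingleton's inequality and other rank inequalities from tensor products with specific matroids. They also prove that a coverage function, i.e. a multiple of the dual of a belief measure, has a tensor product with every polymatroid [1, Corollary 3.19].

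In this paper we first show that likelihood ratios multiply exactly when lower and upper probabilities both factorize. We then prove the converse of the last result above, which to our knowledge is new: only belief measures have products with all 2-monotone measures. Every violation of $n$-monotonicity, however small, is detected by one fixed second factor, and we determine the least size of such a factor up to an additive constant.

## 2 Technical preliminaries

All sets are finite, and $[n]=\{1,\dots,n\}$. A *monotone measure* on $X$ is an increasing function $\mu:2^X\to[0,1]$ with $\mu(\varnothing)=0$ and $\mu(X)=1$. Its dual is $\mu^d(A)=1-\mu(A^c)$, and $core(\mu)$ consists of the probability measures $P\ge\mu$. The Möbius transform $m$ of $\mu$ is defined by $\mu(A)=\sum_{T\subseteq A}m(T)$. Put

$$\Delta(V_1,\dots,V_k\mid V_0)=\sum\{m(T): T\cap V_0=\varnothing,\ T\cap V_i\ne\varnothing \text{ for } i=1,\dots,k\}.\tag{1}$$

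Up to sign, these are Choquet's successive differences of $\mu^d$ [4]. The measure $\mu$ is *$n$-monotone* if they are nonnegative for $1\le k\le n$, and it is a *belief measure* if $m\ge0$. Since $m(T)=\Delta((\{x\})_{x\in T}\mid T^c)$ for $T\neq\varnothing$, an $|X|$-monotone measure is a belief measure.

For a set function $w$ we write $w(S\mid C)=w(S\cup C)-w(C)$, and we often omit the braces around singletons. A *polymatroid* on $Y$ is an increasing submodular function on $2^Y$ vanishing at $\varnothing$. Equivalently, $w(\varnothing)=0$ and $w(y\mid S)\ge w(y\mid S\cup y')\ge0$ for all $S,y,y'$. The polymatroids with $w(Y)=1$ are the duals of 2-monotone measures. For disjoint $C,D\subseteq Y$ the *minor* $w_{C,D}$ is the polymatroid $S\mapsto w(S\mid C)$ on $D$. After normalization, minors are the conditional measures used in [3].

For 2-monotone $\mu_0,\mu_1$ let

$$q_{\mu_0,\mu_1}(t)=\min_{A\subseteq X}\{(1-t)\mu_0^d(A)+t\mu_1^d(A^c)\},\qquad t\in[0,1].$$

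If $P_i\in core(\mu_i)$, then $q_{P_0,P_1}\le q_{\mu_0,\mu_1}$. The pair $(P_0,P_1)$ is *least favorable* if equality holds for all $t$. We use the following known facts.

1) [3,10] Least favorable pairs exist. There is a function $\pi=\pi_{\mu_0,\mu_1}:X\to[0,\infty]$, the *likelihood ratio* ($\overline\pi$ in [3]), such that every least favorable pair has the following properties. We have $P_0(x)=\pi(x)P_1(x)$ if $\pi(x)<\infty$, and $P_1(x)=0$ otherwise. Moreover, $P_0(A)=\mu_0^d(A)$ and $P_1(A)=\mu_1(A)$ for every level set $A=\{\pi\le s\}$.

2) If $\mu_1=P_1$ is a strictly positive probability measure, then $P_0$ is unique by 1). We denote it by $\Pi_{\mu_0}(P_1)$. It minimizes $D_{KL}(P,P_1)=\sum_xP(x)\ln(P(x)/P_1(x))$ over $core(\mu_0)$ [3, Corollary 4], and by strict convexity it is the only minimizer. We denote the minimum by $D_{KL}(\mu_0,P_1)$.

3) [14] For each ordering of $X$ there is exactly one additive function that agrees with a given polymatroid on the initial segments. We call it a *greedy measure*. The core of a 2-monotone $\mu$ is the convex hull of the greedy measures of $\mu^d$.

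## 3 Least favorable pairs for independent experiments

Let $\mu$ and $\nu$ be 2-monotone measures on $X$ and $Y$. By a *product* of $\mu$ and $\nu$ we mean a **2-monotone** measure $\lambda$ on $X\times Y$ such that

$$\lambda(A\times B)=\mu(A)\nu(B),\qquad \lambda^d(A\times B)=\mu^d(A)\nu^d(B)$$

for all $A\subseteq X$ and $B\subseteq Y$. For $u=\lambda^d$, $v=\mu^d$, $w=\nu^d$ these conditions are equivalent to

$$u(A\times B)=v(A)w(B),\tag{2}$$

$$u\big((A\times Y)\cup(X\times B)\big)=v(A)w(Y)+v(X)w(B)-v(A)w(B).\tag{3}$$

We also call a polymatroid $u$ a product of polymatroids $v$ and $w$, not necessarily normalized, if (2) and (3) hold. Condition (2) alone defines the tensor products of [1].

A *staircase* with $r$ steps is a set $Z=\bigcup_{i=1}^rA_i\times B_i$, where $A_1\subseteq\dots\subseteq A_r$ and $B_1\supseteq\dots\supseteq B_r$. We call the sets $A_i,B_i$ its *sides* and put $A_0=\varnothing$. Staircases are the comonotonic sets of Ghirardato [7].

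**Lemma 1.** *If $u$ is a product of $v$ and $w$, then for every staircase*

$$u(Z)=\sum_{i=1}^r\big(v(A_i)-v(A_{i-1})\big)w(B_i).\tag{4}$$

**Proof.** Choose greedy measures $P$ of $v$ and $Q$ of $w$ that agree with $v$ and $w$ on the sides of $Z$. The right side of (4) is $(P\times Q)(Z)$. The function $\delta=u-P\times Q$ is submodular. It vanishes on the sets in (2) and (3) whenever $A\in\{A_1,\dots,A_r,X\}$ and $B\in\{Y,B_1,\dots,B_r\}$. If $R$ is such a rectangle and $\delta(Z'\cap R)=0$, then $\delta(Z'\cup R)\le\delta(Z')$.

The case $r=1$ is (2). For $r=2$, start with $A_1\times B_1$ and add successively $A_2\times B_2$, $A_1\times Y$ and $X\times B_2$. Each of these meets the current set in a rectangle of the above kind, so $\delta$ never increases. Its last value is $0$ by (3). Hence $\delta(Z)=0$.

For $r\ge3$ we use induction. Start with the first $r-1$ steps and add $A_r\times B_r$, which meets them in $A_{r-1}\times B_r$. This gives $Z$. Then add $A_2\times B_1$, which meets $Z$ in its first two steps. The result is a staircase with $r-1$ steps. Again $\delta$ never increases, and its first and last values are $0$. ∎

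**Corollary 1.** *a) If $u$ is a product of $v$ and $w$, and $C,D\subseteq Y$ are disjoint, then*

$$u_{C,D}(Z)=u(Z\mid X\times C),\qquad Z\subseteq X\times D,$$

*is a product of $v$ and $w_{C,D}$.*

*b) If also $C\subseteq C'\subseteq Y\setminus D$ and $w_{C,D}=w_{C',D}$, then $u_{C,D}=u_{C',D}$.*

*c) If $\lambda$ is a product of $\mu$ and $\nu$, then $core(\lambda)$ contains $P\times Q$ for all $P\in core(\mu)$ and $Q\in core(\nu)$.*

**Proof.** For a), apply (4) to $(A\times(C\cup B'))\cup(X\times(C\cup B))$ with $B\subseteq B'\subseteq D$. The choice $B=\varnothing$ gives (2), and the choice $B'=D$ gives (3).

For b), the function $u_{C,D}-u_{C',D}$ is increasing by submodularity, and it vanishes at $\varnothing$ and at $X\times D$.

For c), by bilinearity we may assume that $P$ and $Q$ are greedy measures. Order $X\times Y$ lexicographically according to their orderings. The initial segments are staircases, so by (4) the measure $P\times Q$ is a greedy measure of $\lambda^d$. ∎

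**Proposition 1.** *Let $\lambda_i$ be a product of $\mu_i$ and $\nu_i$ for $i=0,1$. Let $(P_0,P_1)$ and $(Q_0,Q_1)$ be least favorable for $(\mu_0,\mu_1)$ and $(\nu_0,\nu_1)$. Then $(P_0\times Q_0,P_1\times Q_1)$ is least favorable for $(\lambda_0,\lambda_1)$.*

**Proof.** The measure $R_i=P_i\times Q_i$ belongs to $core(\lambda_i)$ by Corollary 1. Both functions $q$ vanish at $t=0$ and $t=1$, so let $0<t<1$. Denote the two likelihood ratios by $\pi$ and $\rho$. With the convention $0\cdot\infty=0$, put

$$Z_t=\{(x,y):\pi(x)\rho(y)\le t/(1-t)\}.$$

We have $(1-t)R_0\le tR_1$ at every point of $Z_t$, and $(1-t)R_0\ge tR_1$ at every other point. So $Z_t$ attains the minimum defining $q_{R_0,R_1}(t)$.

The set $Z_t$ is a staircase whose sides are level sets, and on them $P_0=\mu_0^d$ and $Q_0=\nu_0^d$. Its complement is a staircase on whose sides $P_1=\mu_1^d$ and $Q_1=\nu_1^d$. Lemma 1 gives $\lambda_0^d(Z_t)=R_0(Z_t)$ and $\lambda_1^d(Z_t^c)=R_1(Z_t^c)$. Therefore $q_{\lambda_0,\lambda_1}(t)\le q_{R_0,R_1}(t)$. ∎

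The next theorem shows that the testing problem determines our definition of a product, even if only simple alternatives are considered. Call $\lambda$ an *outer model* if its core contains all the measures $P\times Q$ of Corollary 1c).

**Theorem 1.** *Let $\mu,\nu,\lambda$ be 2-monotone measures on $X$, $Y$ and $X\times Y$. The following conditions are equivalent, where $P_1,Q_1$ range over all strictly positive probability measures on $X$ and $Y$.*

*a) $\lambda$ is a product of $\mu$ and $\nu$.*

*b) $\pi_{\lambda,P_1\times Q_1}(x,y)=\pi_{\mu,P_1}(x)\,\pi_{\nu,Q_1}(y)$ for all $x,y$.*

*c) $\lambda$ is an outer model, and for all $t$*

$$q_{\lambda,P_1\times Q_1}(t)=\max\{q_{P\times Q,P_1\times Q_1}(t):P\in core(\mu),\ Q\in core(\nu)\}.$$

*d) $\lambda$ is an outer model, and $D_{KL}(\lambda,P_1\times Q_1)=D_{KL}(\mu,P_1)+D_{KL}(\nu,Q_1)$.*

**Proof.** Put $P_0=\Pi_\mu(P_1)$ and $Q_0=\Pi_\nu(Q_1)$. Condition b) says that $\Pi_\lambda(P_1\times Q_1)=P_0\times Q_0$. Thus a) implies the other conditions by Proposition 1 and Corollary 1c). If d) holds, then $P_0\times Q_0$ minimizes the divergence over $core(\lambda)$, which gives b).

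Assume c), and take $Z_t$ from the preceding proof. Let $P\in core(\mu)$ and $Q\in core(\nu)$. The nonempty sections of $Z_t$ are level sets, and on these $P\le P_0$ and $Q\le Q_0$. Hence $(P\times Q)(Z_t)\le(P_0\times Q_0)(Z_t)$. It follows that the maximum in c) is attained at $(P_0,Q_0)$ for every $t$, which gives b).

It remains to derive a) from b). We first show that, for every 2-monotone $\mu$ and nonempty $A$,

$$0\le\mu^d(A)-P_0(A)\le P_1(A^c)/\eta,\qquad \eta=\min_{x\in A}P_1(x).\tag{5}$$

Indeed, the level set $A'=\{\pi_{\mu,P_1}\le1/\eta\}$ contains $A$. So $\mu^d(A)\le\mu^d(A')=P_0(A')$, while $P_0(A'\setminus A)\le P_1(A^c)/\eta$.

Now fix nonempty $A$ and $B$. Let $P_1$ be proportional to $1$ on $A$ and to $\varepsilon\in(0,1)$ elsewhere, and define $Q_1$ from $B$ in the same way. By (5), $P_0(A)\to\mu^d(A)$ and $Q_0(B)\to\nu^d(B)$ as $\varepsilon\to0$. Apply (5) also to $\lambda$ and $P_1\times Q_1$, with the sets in (2) and (3). In both cases the bound is at most $|X||Y|\varepsilon$, so (2) and (3) follow in the limit. If $A$ or $B$ is empty, then (2) is trivial and (3) is a case of (2). ∎

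## 4 Characterization of belief measures by products

Throughout this section $\mu$ is a 2-monotone measure on $X$ with Möbius transform $m$, and $v=\mu^d$. We write a set $Z\subseteq X\times Y$ as $\langle V_y\rangle_{y\in Y}$, where $V_y=\{x:(x,y)\in Z\}$. The Möbius product [9,11], expressed through upper probabilities, is

$$(v\boxtimes w)(Z)=\sum_{T\subseteq X}m(T)\,w(L_Z(T)),\qquad L_Z(T)=\{y:V_y\cap T\ne\varnothing\}.\tag{6}$$

It is linear in $w$ and satisfies (2) and (3), but it need not be a polymatroid.

**Proposition 2.** *Let $n\ge2$. If $\mu$ is $n$-monotone and $|Y|\le n$, then $v\boxtimes w$ is a product of $v$ and $w$ for every polymatroid $w$ on $Y$.*

**Proof.** Let $u=v\boxtimes w$ and fix $Z$. Denote by $\Delta_L(x,x')$ the sum of $m(T)$ over the sets $T$ that contain $x,x'$ and satisfy $L_Z(T)=L$. This is a sum of the form (1), with $V_0=\bigcup_{y\notin L}V_y$. It is therefore nonnegative if $|L|\le n-2$, and also if $x=x'$ and $|L|\le n-1$. For $z=(x,y)$ and $z'=(x',y')$, formula (6) gives

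$$u(z\mid Z)=\sum_{L\not\ni y}w(y\mid L)\,\Delta_L(x,x)\ge0,$$

$$u(z\mid Z)-u(z\mid Z\cup z')=\sum_{L\subseteq Y\setminus\{y,y'\}}\big[w(y\mid L)-w(y\mid L\cup y')\big]\Delta_L(x,x').$$

If $y\ne y'$, all terms of the last sum are nonnegative. If $y=y'$, put $\gamma=w(y\mid Y\setminus y)$ and write this sum as

$$\gamma\,\Delta(\{x\},\{x'\}\mid V_y)+\sum_{L\subsetneq Y\setminus y}\big[w(y\mid L)-\gamma\big]\Delta_L(x,x').$$

Again all terms are nonnegative. ∎

For the converse we have to exclude all products, and not only (6). We shall construct a polymatroid with a minor on which every product must equal (6). We begin with two cases in which a product has little freedom.

**Lemma 2.** *Let $u$ be a product of $v$ and $w$.*

*a) If $w$ is additive on $2^D$, then $u=v\boxtimes w$ on the subsets of $X\times D$.*

*b) Let $Y=[j]$ and $w(j)=w([j-1])=w([j])$. If $u=v\boxtimes w$ on the subsets of $X\times[j-1]$, then $u=v\boxtimes w$.*

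**Proof.** a) Add the sets $V_y\times y$, $y\in D$, one at a time. Each increment of $u$ lies between $u(V_y\times y\mid X\times(D\setminus y))$ and $u(V_y\times y)$. By Corollary 1a), both bounds equal $v(V_y)w(y)$. Thus $u(Z)=\sum_yv(V_y)w(y)$, and (6) gives the same value.

b) For $Z=\langle V_1,\dots,V_j\rangle$ put $Z'=\langle V_1\cup V_j,\dots,V_{j-1}\cup V_j,\varnothing\rangle$. By (2), $u$ has the same value on $V_j\times j$, $V_j\times[j-1]$ and $V_j\times[j]$. Submodularity then gives

$$u(Z)=u\big(Z\cup(V_j\times[j])\big)=u(Z').$$

The sums (6) for $Z$ and $Z'$ agree term by term. ∎

Call a quadruple $(h_0;h_1,h_2;h_3)$ of polymatroids on $D$ a *square* if $h_0+h_3=h_1+h_2$ and the functions $h_0-h_1$ and $h_0-h_2$ are increasing. Take two new points $\xi,\zeta$, put $K=h_0(D)$, and define for $S\subseteq D$

$$F(S)=h_0(S),\quad F(S\cup\xi)=h_1(S)+K,\quad F(S\cup\zeta)=h_2(S)+K,\quad F(S\cup\xi\cup\zeta)=h_3(S)+2K.$$

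Then $F$ is a polymatroid. Indeed, it is increasing by the choice of $K$, and its submodular inequalities for the pair $\xi,\zeta$ are equalities. For a point of $D$ and a new point they hold because $h_0-h_1=h_2-h_3$ and $h_0-h_2=h_1-h_3$ are increasing. For two points of $D$ they hold because each $h_i$ is submodular.

The four *corners* $h_i$ are the minors $F_{C,D}$ with $C\subseteq\{\xi,\zeta\}$. So a product $u$ of $v$ and $F$ induces a product $u_i$ at each corner. Apply submodularity to $Z\cup(X\times\xi)$ and $Z\cup(X\times\zeta)$. The constants cancel, and we get

$$u_1+u_2\ge u_0+u_3.\tag{7}$$

**Lemma 3.** *Let $f,g$ be polymatroids on $D$, and let $\alpha$ be an additive function such that $\alpha-f$ and $\alpha-g$ are increasing. Suppose that $v$ has a product with the polymatroid of each of the squares*

$$(f+g;\ f,\ g;\ 0),\qquad(g+\alpha;\ f+g,\ \alpha;\ f),\qquad(2\alpha;\ g+\alpha,\ \alpha;\ g).\tag{8}$$

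*Suppose also that, for each of the four names $h=f,\ g,\ f+g,\ g+\alpha$, the same product $u_h$ is induced at both corners with this name. Then $u_{f+g}=u_f+u_g$.*

**Proof.** By Lemma 2a), the products at the corners $0,\alpha,2\alpha$ are $0,u_\alpha,2u_\alpha$, where $u_\alpha=v\boxtimes\alpha$. Inequality (7) gives

$$u_f+u_g\ge u_{f+g},\qquad u_{f+g}+u_\alpha\ge u_{g+\alpha}+u_f,\qquad u_{g+\alpha}\ge u_\alpha+u_g.$$

The last two inequalities together reverse the first. ∎

The next lemma produces the agreement assumed in Lemma 3.

**Lemma 4.** *Let $F_i$, $i\in I$, be integer-valued polymatroids on $Y$, and let $h_j$, $j\in J$, be integer-valued polymatroids on sets $D_j\subseteq Y$, where $|I|,|J|\le126$. For some pairs $(i,j)$, called linked, let a set $C_{ij}\subseteq Y\setminus D_j$ be given such that $(F_i)_{C_{ij},D_j}=h_j$.*

*Then there are a set $E$ of $18$ new points, subsets $E_i\subseteq E$, and an integer-valued polymatroid $W$ on $Y\cup E$, all independent of $v$, such that:*

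*a) $W_{E_i,Y}=F_i$ for all $i$;*

*b) for every product $U$ of $v$ and $W$, the product $U_{E_i\cup C_{ij},D_j}$ is the same for all $i$ linked with $j$.*

**Proof.** Write $f\succeq g$ if $f-g$ is increasing. Let $M=\max_iF_i(Y)$, and define on $Y$ the polymatroids

$$G_j(S)=h_j(S\cap D_j)+M|S\setminus D_j|,\qquad H_{ij}(S)=F_i(S\mid C_{ij}).$$

For unlinked pairs put $H_{ij}=0$. Submodularity gives $F_i\succeq H_{ij}$. We also have $G_j\succeq H_{ij}$. Indeed, all increments of $H_{ij}$ are at most $M$, and for a linked pair and $y\in D_j$,

$$H_{ij}(y\mid S)\le F_i\big(y\mid C_{ij}\cup(S\cap D_j)\big)=G_j(y\mid S).$$

Split $E$ into two sets of nine points. Since $\binom94=126$, we can choose distinct four-point subsets $E_i$ of the first and distinct four-point subsets $E'_j$ of the second. Call these sets *codes*. For $R\subseteq E$ define a polymatroid $f_R$ on $Y$ by

$$f_R=\begin{cases}\sum_iF_i+\sum_jG_j&\text{if $R$ contains no code},\\ F_i&\text{if the only code in $R$ is }E_i,\\ G_j&\text{if the only code in $R$ is }E'_j,\\ H_{ij}&\text{if the codes in $R$ are exactly }E_i\text{ and }E'_j,\\ 0&\text{otherwise}.\end{cases}$$

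Then $R\subseteq R'$ implies $f_R\succeq f_{R'}$. With $K=f_\varnothing(Y)$, put

$$W(S\cup R)=f_R(S)+K|R|(36-|R|),\qquad S\subseteq Y,\ R\subseteq E.$$

We check that $W$ is a polymatroid. The inequalities involving only points of $Y$ hold because each $f_R$ is a polymatroid. Those for one point of $Y$ and one point of $E$ follow from $f_R\succeq f_{R'}$. The function $r(36-r)$ on $\{0,\dots,18\}$ has increments at least $1$ and second differences $-2$. Since $0\le f_R\le K$, the inequalities involving only points of $E$ hold as well.

Statement a) is clear. For a linked pair consider the sets

$$E_i\cup C_{ij}\ \subseteq\ E_i\cup E'_j\cup C_{ij}\ \supseteq\ E'_j.$$

If $C$ is any of them, then $W_{C,D_j}=h_j$. Applying Corollary 1b) twice, we get $U_{E_i\cup C_{ij},D_j}=U_{E'_j,D_j}$, which does not depend on $i$. ∎

Let $w_n(S)=\min\{|S|,n-1\}$ for $S\subseteq[n]$. We say that a polymatroid $W$ *forces* $w_n$ if it has a minor $W_{C,[n]}=w_n$ such that $U_{C,[n]}=v\boxtimes w_n$ for every $v$ and every product $U$ of $v$ and $W$.

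**Proposition 3.** *For every $n\ge2$ there is an integer-valued polymatroid on $n+20$ points that forces $w_n$.*

**Proof.** For $j\ge2$ define two polymatroids on $[j]$:

$$w'_j(S)=\begin{cases}\min\{|S|,j-2\},&j\notin S,\\ j-2,&j\in S,\end{cases}\qquad s_j(S)=\begin{cases}|S|,&j\notin S,\\ j-1,&j\in S.\end{cases}$$

They arise from $w_{j-1}$ and from the counting measure on $[j-1]$ by letting the point $j$ stand for the whole set $[j-1]$. Both satisfy the first assumption of Lemma 2b). Regard $w_{j-1}$ as a function on $2^{[j]}$ that ignores $j$. Then

$$w_j+w'_j=w_{j-1}+s_j.\tag{9}$$

Indeed, with $\sigma=|S\setminus j|$, both sides equal $\min\{\sigma,j-2\}+\sigma$ if $j\notin S$, and $\min\{\sigma,j-2\}+j-1$ if $j\in S$. Denote the common value by $p_j$, and put $\alpha_j(S)=j|S|$.

We use induction on $n$. Let $k=\max\{1,n-18\}$ and $Y=[n]\cup\{\xi,\zeta\}$. There is an integer-valued polymatroid $F_0$ on $Y$ that forces $w_k$. For $k=1$ take $F_0=0$. For $k\ge2$ we have $|Y|=k+20$, so we can use the induction hypothesis after renaming the points outside $[k]$.

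We apply Lemma 4 to two lists. The first consists of $F_0$ and, for $j=k+1,\dots,n$, the polymatroids of the six squares (8) on $[j]$ with $\alpha=\alpha_j$ and

$$(f,g)=(w_j,w'_j)\quad\text{or}\quad(f,g)=(w_{j-1},s_j).$$

These are extended to $Y$ by ignoring the points $j+1,\dots,n$. The second list consists of $w_k$ on $[k]$ and, for the same values of $j$, the six polymatroids

$$w_j,\quad w'_j,\quad s_j,\quad p_j,\quad w'_j+\alpha_j,\quad s_j+\alpha_j$$

on $[j]$. Entries are distinguished by their names, even if they coincide as functions. Each list has at most $1+6\cdot18=109$ entries.

Link $F_0$ with $w_k$ through its forced minor. Link each square with the entries that name its corners, using the corresponding subsets of $\{\xi,\zeta\}$. For the corner $w_{j-1}$ of a square on $[j]$ we use its restriction to $[j-1]$. This restriction determines the product at that corner, because the set $X\times j$ has value zero there. Different corners of one square have different names, so each pair is linked at most once.

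Lemma 4 gives a polymatroid $W$ on $n+20$ points. Let $U$ be a product of $v$ and $W$. It induces a single product $u_h$ for each entry $h$ of the second list. By the choice of $F_0$, we have $u_{w_k}=v\boxtimes w_k$.

Suppose that $u_{w_{j-1}}=v\boxtimes w_{j-1}$. Since $s_j$ is additive on $[j-1]$, the two parts of Lemma 2 give $u_{s_j}=v\boxtimes s_j$. Applying Lemma 3 twice and using (9), we get

$$u_{w_j}+u_{w'_j}=u_{p_j}=u_{w_{j-1}}+u_{s_j}=v\boxtimes w_j+v\boxtimes w'_j.\tag{10}$$

The function $w_j$ is additive on $[j-1]$. Hence, by Lemma 2a) and (10), $u_{w'_j}=v\boxtimes w'_j$ on the subsets of $X\times[j-1]$. By Lemma 2b) this equality holds everywhere. Now (10) gives $u_{w_j}=v\boxtimes w_j$. For $j=n$ this shows that $W$ forces $w_n$. ∎

**Theorem 2.** *Let $n\ge2$.*

*a) An $n$-monotone measure has a product with every 2-monotone measure on at most $n$ points.*

*b) There is a 2-monotone measure $\nu_n$ on $n+20$ points such that every 2-monotone measure having a product with $\nu_n$ is $n$-monotone.*

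*c) If $n\ge3$, no 2-monotone measure on fewer than $n$ points has the property in b).*

**Proof.** Part a) is Proposition 2.

For b), let $\nu_n^d$ be the normalization of the polymatroid from Proposition 3. If $\mu$ has a product with $\nu_n$, then $u=v\boxtimes w_n$ is a polymatroid. Take any $V_0,\dots,V_n\subseteq X$, and put $V'_i=V_i\cup V_0$ and $Z=\langle V'_1,\dots,V'_n\rangle$. The function $w_n$ differs from the counting measure only at $[n]$, where it is smaller by $1$. So (6) gives

$$u(Z)=\sum_{i=1}^nv(V'_i)-v(V_0)-\Delta(V_1,\dots,V_n\mid V_0).$$

On the other hand, by submodularity,

$$u(Z)\le u(V_0\times[n])+\sum_{i=1}^nu(V'_i\times i\mid V_0\times i)=\sum_{i=1}^nv(V'_i)-v(V_0).$$

Hence $\Delta(V_1,\dots,V_n\mid V_0)\ge0$. The inequalities of lower order follow by repeating sets.

For c), let $|X|=n$. Put $m(T)=1/(n-1)$ if $|T|=n-1$, $m(X)=-1/(n-1)$, and $m(T)=0$ otherwise. This measure is not $n$-monotone. Suppose that a sum (1) with $k\le n-1$ contains $m(X)$. Then $V_0=\varnothing$, and some set of $n-1$ points meets all of $V_1,\dots,V_k$. So the sum is nonnegative. Thus the measure is $(n-1)$-monotone, and by a) it has a product with every 2-monotone measure on fewer than $n$ points. ∎

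**Theorem 3.** *For a 2-monotone measure $\mu$ on $X$, with $|X|\ge2$, the following conditions are equivalent.*

*a) $\mu$ is a belief measure.*

*b) $\mu$ has a product with every 2-monotone measure.*

*c) $\mu$ has a product with $\nu_{|X|}$.*

*d) For every polymatroid $w$ there is a polymatroid $u$ satisfying (2) with $v=\mu^d$.*

*e) Condition d) holds whenever $w$ is the rank function of a matroid.*

**Proof.** Conditions a), b) and c) are equivalent by Theorem 2. After normalization b) implies d), and d) implies e).

Assume e), and let $W$ be the polymatroid of Proposition 3 for $n=|X|$. It is integer-valued. By Helgason's theorem [8], there are a matroid on a set $Y$ with rank function $r$ and a map $\theta$ from $Y$ to the ground set of $W$ such that $W(S)=r(\theta^{-1}(S))$. Let $u$ be a polymatroid satisfying (2) for $v$ and $r$. We show that it also satisfies (3).

The inequality $\le$ in (3) follows from submodularity. For the reverse inequality, let $B'\subseteq Y$ and $y\notin B'$. Conditioning only on $X\times B'$, or only on $A\times y$, we get

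$$u\big(X\times y\mid(A\times Y)\cup(X\times B')\big)\le\min\{r(y\mid B'),\,1-v(A)\}=(1-v(A))\,r(y\mid B'),$$

because $r(y\mid B')\in\{0,1\}$. Adding the points of $Y\setminus B$ one at a time gives

$$r(Y)-u\big((A\times Y)\cup(X\times B)\big)\le(1-v(A))(r(Y)-r(B)),$$

which is the required inequality.

Thus $u$ is a product of $v$ and $r$. Consequently $Z\mapsto u(\{(x,y):(x,\theta(y))\in Z\})$ is a product of $v$ and $W$, and c) holds. ∎

**Remark 1.** Suppose that $\mu$ is not $n$-monotone, and let the second experiment be described by $\nu_n$. By Theorems 1 and 2, every 2-monotone outer model then overstates the error: for some product alternative and some prior, its value of $q$ is strictly larger than the value given by any product of measures from the two cores.

The same arguments single out the Möbius product among rules that respect the conditional measures of [3]. This complements Ghirardato's uniqueness theorem [7], which concerns products that are themselves belief measures.

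**Corollary 2.** *Suppose that for every polymatroid $w$ a product $u_w$ of $v$ and $w$ is chosen, and that $(u_w)_{C,D}=u_{w_{C,D}}$ for all minors. Then $u_w=v\boxtimes w$ for all $w$.*

**Proof.** Lemma 3 gives $u_{f+g}=u_f+u_g$ for all polymatroids $f,g$ on the same set $Y$. For nonempty $R\subseteq Y$, let $c_R(S)=1$ if $S$ meets $R$ and $c_R(S)=0$ otherwise. Let $u$ be a product of $v$ and $\gamma c_R$, where $\gamma>0$. Then $u(V\times y)=u(V\times Y)$ for $y\in R$, and $u(X\times y)=0$ for $y\notin R$. By submodularity,

$$u(Z)=\gamma\, v\Big(\bigcup_{y\in R}V_y\Big)=(v\boxtimes\gamma c_R)(Z).$$

The functions $c_R$ span the set functions vanishing at $\varnothing$. So every polymatroid $w$ satisfies $w+f=g$ for some nonnegative combinations $f,g$ of them. Hence $u_w=u_g-u_f=v\boxtimes w$. ∎

**Example 1.** For $n=3$, four points suffice in Theorem 2b). Let $Y=\{a,b,c,d\}$, and write $ab$ for $\{a,b\}$ and so on. Let $w$ be the Vámos polymatroid: it equals $2$ on singletons, $3$ on pairs other than $cd$, and $4$ on the remaining nonempty sets. Suppose that $u$ is a product of $v$ and $w$. For $Z\subseteq X\times ab$ and $V\subseteq X$, put

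$$g(S)=u(V\times S)-u(V\times S\mid Z).$$

The function $g$ is increasing. It satisfies $g(S)+g(S')\le g(S\cup S')+g(S\cap S')$ for every pair on which the submodular inequality for $w$ is an equality. Also $g(Y)=g(ab)$, since $u(V\times Y\mid X\times ab)=v(V)w(Y\mid ab)$. Using the pairs $(ac,bc)$, $(ad,bd)$ and $(c,d)$, as in the proofs of information inequalities in [13], we get

$$2g(a)+2g(b)\le g(c)+g(d)+2g(Y)\le3g(ab).\tag{11}$$

First take $Z=V_1\times a$ and $V=V_2$, and write $V_{12}=V_1\cup V_2$. By (4), $g(a)=g(ab)=2(v(V_1)+v(V_2)-v(V_{12}))$. Then (11) gives the inequality $\ge$ in

$$u\big((V_1\times a)\cup(V_2\times b)\big)=v(V_1)+v(V_2)+v(V_{12}).\tag{12}$$

For the reverse inequality, enlarge $V_1$ and then $V_2$ to $V_{12}$. By submodularity and Corollary 1a), the increments of $u$ are at least $v(V_{12})-v(V_1)$ and $v(V_{12})-v(V_2)$. The final value is $3v(V_{12})$, so (12) holds.

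Now take $Z=(V_1\times a)\cup(V_2\times b)$ and $V=V_3$. Substituting (12) into (11), we find

$$0\le3g(ab)-2g(a)-2g(b)=\Delta(V_1,V_2,V_3\mid\varnothing).$$

For general $V_0$, apply the same argument to $u(\cdot\mid V_0\times Y)$. It is a product of $v(\cdot\mid V_0)$ and $w$, by Corollary 1a) with the factors interchanged. Thus $\mu$ is 3-monotone.

**Example 2.** The two classical neighborhood models behave differently. The contamination model, with $\mu(A)=(1-\varepsilon)P(A)$ for $A\ne X$, is a belief measure, so it has a product with every 2-monotone measure. The total variation model has $\mu(A)=\max\{P(A)-\varepsilon,0\}$ for $A\ne X$. If $|X|\ge4$ and $0<\varepsilon\le\min_xP(x)$, then $m(T)=-\varepsilon$ for every three-point set $T$. However small $\varepsilon$ is, this model has no product with the four-point measure whose dual is $w/4$ from Example 1.

## 5 Concluding remarks

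On finite sets, the product rule for likelihood ratios can be kept inside Huber-Strassen theory for every second experiment exactly when the first one is described by a belief measure (Theorems 1 and 3). In this way monotonicity of all orders follows from a requirement that mentions only order two.

Other measures can still have products with particular partners. For instance, $w_3$ has a product with itself: the Kronecker product of a linear representation satisfies (2), and (3) follows as in the proof of Theorem 3. Our results do not concern joint measures for which only the lower probability factorizes. Finally, Theorem 2 places the least size of a measure that forces $n$-monotonicity between $n$ and $n+20$ for $n\ge3$. We have not optimized the constant or determined the exact value.
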